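\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Dkl}{D_{\rm KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Lower Bounds for Kullback--Leibler Approximation\\ with Schr\"odinger Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinski, Simpson, Stuart and Weber proposed fitting a Gaussian to a measure on function space by minimizing Kullback--Leibler divergence over the mean and over a Schr\"odinger potential added to the reference precision. We study how well any algorithm can perform this task. The reference precision is $(-\Delta)^p$ on a $d$-dimensional cube, with $2p>d$. The negative log-density of the target with respect to the reference measure is convex, possibly nonlocal, and has $L$-Lipschitz gradient. Although unrestricted Gaussian approximation is then a convex problem, we prove that coming within any fixed factor of the best Schr\"odinger approximation requires $\exp(cL^{d/2p})$ evaluations in the worst case. A factor $c\log L$ still requires superpolynomially many. The exponent $d/2p$ is optimal for reaching additive error $\varepsilon L^{d/2p}$, with $\varepsilon$ small and fixed. For the Brownian bridge and nonnegative potentials, we show that the best factor attainable for the variational free energy with polynomially many evaluations lies between $c\log L$ and $C\log^4L$. For explicitly given targets, approximating the minimal divergence within any constant factor is NP-hard.
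\end{abstract}

\section{Introduction}

Bayesian inverse problems and conditioned diffusions lead to probability measures on spaces of functions, and a Gaussian approximation is often the most that one can afford to compute. Even a Gaussian has too many parameters, since its covariance is an operator. Pinski, Simpson, Stuart and Weber \cite{PSSW} offered two ways to reduce their number. One alters the reference covariance on finitely many of its eigenfunctions. The other adds a multiplication operator, or Schr\"odinger potential, to the reference precision. In both cases they minimized Kullback--Leibler (KL) divergence with a Robbins--Monro iteration, and they left its convergence open.

A global convergence theory is most plausible when the target has a log-concave density with respect to the reference measure. The finite rank problem is then convex in the mean and the square root of the covariance. We show that the Schr\"odinger problem is exponentially hard under the same hypothesis. No choice of step size, preconditioner or regularization can change this, and neither can the use of higher derivatives.

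\subsection{Framework and Main Results}

Let $D=(0,1)^d$ and $\cH=L^2(D)$, with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. Fix an integer $p>d/2$. The reference measure is $\mu_0=N(0,C_0)$, where $C_0^{-1}=(-\Delta)^p$ has form domain
\[
E=H^p_0(D),\qquad \la f,g\ra_E=\int \nabla^pf\cdot\nabla^pg .
\]
For $d=p=1$ this is the Brownian bridge, which up to an affine change of variable is the reference measure in \cite[Section 6.2]{PSSW}. By Weyl's law the eigenvalues of $C_0$ satisfy $\sigma_j\asymp j^{-\alpha}$, where $\alpha=2p/d>1$. Unless stated otherwise, constants depend only on $d$ and $p$.

The target measure is given by
\[
\frac{d\mu}{d\mu_0}(u)=\frac1Z\exp(-\Phi(u)),
\]
and we call $\Phi$ the \emph{misfit}. For $L\ge2$, let $\cF_L$ be the set of convex differentiable $\Phi:\cH\to\R$ with $L$-Lipschitz gradient, $\Phi(0)=0$ and $D\Phi(0)=0$. The last two conditions amount to placing the origin at the maximum a posteriori point. They give $0\le\Phi(u)\le\frac L2\|u\|^2$. We write
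\[
n_L=L^{1/\alpha}=L^{d/2p}.
\]
For large $L$ this is comparable to the number of modes with $L\sigma_j\ge1$.

The space $E$ is an algebra, so each $b\in E^*$ defines a bounded symmetric operator $\Gamma_b$ on $E$ by
\[
\la f,\Gamma_bg\ra_E=b(fg).
\]
When $b$ is a function, $b(fg)=\int bfg$. If $m\in E$, $\Gamma_b$ is Hilbert--Schmidt and $I+\Gamma_b$ is strictly positive, then
\[
\nu_{m,b}=N\bigl(m,(C_0^{-1}+b)^{-1}\bigr)
\]
is a Gaussian measure equivalent to $\mu_0$ \cite[Lemma 3.3]{PSSW2}. Let $\cS$ be the set of these measures, and $\cS_+$ the subset with $b\ge0$. The potentials computed in \cite{PSSW} are constrained to be positive. Since $Z$ is unknown, one minimizes in practice the \emph{free energy}
\begin{equation}\label{e:J}
J(\nu)=\Dkl(\nu\|\mu_0)+\E^\nu\Phi=\Dkl(\nu\|\mu)-\log Z .
\end{equation}
We have $J(\nu)\ge\Dkl(\nu\|\mu)$, because $Z\le1$. The optimal values are
\[
D^*(\Phi)=\inf_{\nu\in\cS}\Dkl(\nu\|\mu),\qquad J_+^*(\Phi)=\inf_{\nu\in\cS_+}J(\nu).
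\]

An \emph{algorithm} knows $\mu_0$ and $L$. It queries points $u\in\cH$, chosen adaptively and possibly at random, receives $\Phi(u)$ and $D\Phi(u)$, and returns some $\hat\nu\in\cS$. Computation between queries is free. Algorithm 4.1 of \cite{PSSW}, applied to the Schr\"odinger parameterization, is of this kind, with or without regularization.

\begin{theorem}\label{t:lower}
There is a constant $C_*$ with the following property. Let $R\ge1$, and suppose that $N:=e^{-C_*R}n_L\ge1$. For every algorithm making at most $e^N$ queries, there exist $\Phi\in\cF_L$ and a smooth potential $0\le b\le L$ such that, with probability at least $1-e^{-N}$,
\[
\Dkl(\hat\nu\|\mu)\ge R\,J(\nu_{0,b})+N .
\]
On this event both $\Dkl(\hat\nu\|\mu)\ge R\,D^*(\Phi)+N$ and $J(\hat\nu)\ge R\,J_+^*(\Phi)+N$. The result persists if each query reveals the germ of $\Phi$ at the query point.
\end{theorem}

Thus any fixed factor $R$ costs $\exp(c_Rn_L)$ queries, which is $\exp(c_R\sqrt L)$ for the Brownian bridge. For fixed $\varepsilon\in(0,1)$ and large $L$, the factor $R=(\varepsilon/C_*)\log n_L$ costs $\exp(n_L^{1-\varepsilon})$ queries. The next result limits how much either statement can be strengthened.

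\begin{theorem}\label{t:upper}
{\rm(a)} For every $\Phi\in\cF_L$, the constant potential $b\equiv L$ gives $\Dkl(\nu_{0,L}\|\mu)\le Cn_L$. For each integer $N\ge n_L$ there is a deterministic algorithm making at most $e^{CN}$ queries such that, for every $\Phi\in\cF_L$,
\[
\Dkl(\hat\nu\|\mu)\le D^*(\Phi)+CLN^{1-\alpha}.
\]
{\rm(b)} Let $d=p=1$. There is a randomized algorithm making at most $L^C$ queries and returning $\hat\nu\in\cS_+$ such that, for every $\Phi\in\cF_L$,
\[
\E\,J(\hat\nu)\le C(\log L)^4\bigl(1+J^*_+(\Phi)\bigr).
\]
\end{theorem}

Theorem \ref{t:lower} with $R=1$ and Theorem \ref{t:upper}(a) determine the cost of additive error $\varepsilon n_L$. If $\varepsilon$ is a large constant, no queries are needed. If $\varepsilon$ is a small constant, the logarithm of the number of queries needed is of exact order $n_L$. In worst-case additive error, therefore, a polynomial number of queries improves on a constant potential by at most a constant factor.

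Hardness remains when the misfit is given by a formula.

\begin{theorem}\label{t:np}
For each fixed $R\ge1$, it is NP-hard to approximate $D^*(\Phi)$ within a factor $R$ for the explicit convex misfits \eqref{e:explicit}. These belong to $\cF_L$ with $L$ polynomial in the size of the input.
\end{theorem}

\subsection{Relation to Previous Work}

The variational problem was analyzed in \cite{PSSW2}, which proves existence of minimizers and, under a convexity hypothesis, uniqueness among all Gaussians. In \cite{PSSW}, nonuniqueness is discussed as a consequence of multimodal targets. Simpson and Watkins \cite{SW} studied convergence of the Robbins--Monro iteration for the mean, with the covariance held fixed. Schr\"odinger approximations of transition paths at low temperature are treated in \cite{LSW}, and related Gauss--Markov approximations of diffusions appear in \cite{Arch}. We know of no earlier lower bound on the cost of the Schr\"odinger fit.

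For smooth, strongly log-concave targets in finite dimensions, unrestricted Gaussian approximation is convex \cite{CB} and can be carried out with polynomially many evaluations \cite{Lam,Diao,DGG}. Limits to acceleration within this polynomial regime are given in \cite{PJC}. Algorithmic guarantees for another structured variational family are proved in \cite{Sheng}, and NP-hardness of KL approximation for general targets is proved in \cite{Li}. It is also known that linear constraints on the precision can destroy convexity. Indeed, for a Gaussian target the objective has the form of the negative log-likelihood of a linear covariance model, which can have several local minima \cite{ZUR}.

We borrow several general techniques. Hiding a random set from an oracle, so that a gap between fractional and integral solutions becomes a query lower bound, is familiar from submodular optimization \cite{SF,Von}. Concave penalties are a known source of NP-hardness \cite{Chen}. Theorem \ref{t:upper}(a) is a quantization argument in the spirit of \cite{CDMR}, and Theorem \ref{t:upper}(b) uses randomized rounding \cite{RT}. The ingredient particular to our problem is Lemma \ref{l:small}. Together with Lemma \ref{l:large}, it shows that a potential pays comparable prices for a tiny and for a substantial reduction in the variance of a fine scale observable.

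\subsection{Outline}

Section \ref{s:example} explains the mechanism for a linear inverse problem with one observation. Section \ref{s:schr} contains the two estimates on Schr\"odinger Gaussians that drive the lower bounds. Theorems \ref{t:lower}, \ref{t:upper} and \ref{t:np} are proved in Sections \ref{s:lower}, \ref{s:upper} and \ref{s:np}, and Section \ref{s:conc} lists what remains open. The appendices contain the analysis of the example and some scalar estimates.

\section{Example with One Observation}\label{s:example}

Let $h_1$ be a smooth bump of width $\delta$ at the center of $D$, with $\|h_1\|_E=1$, and let $x_1(u)=\la C_0^{-1}h_1,u\ra$. This is the case $n=1$, $\lambda=1/\delta$ of the construction in subsection \ref{ss:setting}. Under $\mu_0$ the variable $x_1$ is standard normal. Observing the value $0$ for it, with noise variance $1/w$, gives
\begin{equation}\label{e:one}
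\Phi(u)=\tfrac w2\,x_1(u)^2 .
\end{equation}
The posterior is Gaussian, and differs from $\mu_0$ only in the variance of $x_1$.

To lower this variance, a potential must have $b(h_1^2)>0$. But $h_1\cdot h_1=h_1^2\cdot1$, so the same potential couples $h_1^2$ to every function that is constant near the bump. After normalization in $E$, this second coupling is larger than the first by a power of $1/\delta$. Hence a potential cannot noticeably affect $x_1$ until it has changed some other direction drastically. This creates a barrier.

\begin{proposition}\label{p:one}
Let $\Phi$ be given by \eqref{e:one}, with $\delta=w^{-3}$ and $w$ sufficiently large. Then $D^*(\Phi)\le C\sqrt w$. Consider a path in $\cS$ starting at $\mu_0$, with $m$ continuous in $E$ and $\Gamma_b$ continuous in Hilbert--Schmidt norm. If $\Dkl(\nu\|\mu)$ is nonincreasing along the path, then it is everywhere at least $w/3$.
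\end{proposition}

The proof is in Appendix \ref{a:one}. Descent from the prior thus fails by an unbounded factor, even for a Gaussian target. A better starting point would cure this example. To defeat all algorithms we use many bumps, and conceal the small set of them at which the barrier ought to be crossed.

\section{Schr\"odinger Gaussians at Fine Scales}\label{s:schr}

Subsection \ref{ss:setting} sets up the observables. In subsection \ref{ss:small} we bound from below the cost of changing their variances slightly. In subsection \ref{ss:large} we bound from above the cost of changing them substantially.

\subsection{General Setting}\label{ss:setting}

We use two standard formulas. If $\gamma_j$ are the eigenvalues of $\Gamma_b$, then
\begin{equation}\label{e:KL}
\Dkl(\nu_{m,b}\|\mu_0)=\tfrac12\|m\|_E^2+\tfrac12\sum_j\Bigl(\log(1+\gamma_j)-\frac{\gamma_j}{1+\gamma_j}\Bigr).
\end{equation}
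Each summand is nonnegative and at least $\log(1+\gamma_j)-1$. Next, write $K(f,g)=\la f,g\ra_E+b(fg)$. For a continuous linear functional $x$ on $\cH$,
\begin{equation}\label{e:var}
\Var_{\nu_{m,b}}(x)=\sup_{f\in E}\bigl(2x(f)-K(f,f)\bigr).
\end{equation}
Functions with disjoint supports are orthogonal for both $\la\cdot,\cdot\ra_E$ and $K$.

Fix $h\in C_c^\infty((-\frac12,\frac12)^d)$ with $\int|\nabla^ph|^2=1$, and put $\kappa=\int|\Delta^ph|^2$. Fix also $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]^d$. Let $n$ be the $d$th power of an integer. Divide $D$ into $n$ cubes of side $\ell=n^{-1/d}$, with centers $t_1,\dots,t_n$. For $\lambda\ge4$, set $\delta=\ell/\lambda$ and
\[
h_v(t)=\delta^{p-d/2}\,h\bigl((t-t_v)/\delta\bigr),\qquad x_v(u)=\la(-\Delta)^ph_v,u\ra .
\]
The $h_v$ are orthonormal in $E$, and $x_v(f)=\la h_v,f\ra_E$ for $f\in E$. Hence $x=(x_1,\dots,x_n)$ is standard normal under $\mu_0$. By scaling and Cauchy--Schwarz,
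\begin{equation}\label{e:xbound}
x_v(u)^2\le\kappa\delta^{-2p}\int_{\operatorname{supp}h_v}u^2,\qquad
|x(u)|^2\le\kappa\lambda^{2p}n^\alpha\|u\|^2 .
\end{equation}

\subsection{The Cost of a Small Reduction}\label{ss:small}

For $\nu=\nu_{m,b}\in\cS$ define
\[
\beta_v=b(h_v^2),\qquad T(\nu)=\{v:\beta_v\ge\lambda^{-1/5}\}.
\]

\begin{lemma}\label{l:small}
There is $\lambda_0\ge4$ such that the following hold for all $\lambda\ge\lambda_0$ and $\nu\in\cS$.
\begin{enumerate}
\item[\rm(i)] If $a\in\R^n$ is a unit vector vanishing on $T(\nu)$, then $\Var_\nu(a\cdot x)\ge(1+\lambda^{-1/5})^{-1}$.
\item[\rm(ii)] $\Dkl(\nu\|\mu_0)\ge\frac18|T(\nu)|\log\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
In \eqref{e:var}, take $f$ to be a multiple of $\sum_va_vh_v$. For every unit vector $a$ this gives
\begin{equation}\label{e:varlow}
\Var_\nu(a\cdot x)\ge\Bigl(1+\sum_va_v^2\beta_v\Bigr)^{-1},
\end{equation}
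and (i) follows.

For (ii), let $w_v(t)=\chi(2(t-t_v)/\ell)$. This function is supported in the $v$th cube and equals $1$ near the support of $h_v$. Therefore $\la h_v^2,w_v\ra_E=0$ and $h_v^2w_v=h_v^2$, so that
\[
K(h_v^2,w_v)=\beta_v .
\]
By scaling, and since $p-d/2\ge\frac12$,
\[
\|h_v^2\|_E\,\|w_v\|_E=c_1(\delta/\ell)^{p-d/2}\le c_1\lambda^{-1/2}.
\]
The form $K$ is positive, so $\beta_v^2\le K(h_v^2,h_v^2)K(w_v,w_v)$. Consequently one of the functions $h_v^2$ and $w_v$, call it $f_v$, satisfies
\begin{equation}\label{e:ray}
K(f_v,f_v)\ge c_1^{-1}\lambda^{1/2}|\beta_v|\,\|f_v\|_E^2 .
\end{equation}
For $v\in T(\nu)$ the coefficient is at least $\lambda^{3/10}/c_1$, which exceeds $e\lambda^{1/4}$ when $\lambda_0$ is large. The $f_v$ have disjoint supports. By the min-max principle, $I+\Gamma_b$ has at least $|T(\nu)|$ eigenvalues that are at least $e\lambda^{1/4}$. Now use \eqref{e:KL}.
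\end{proof}

\subsection{The Cost of a Large Reduction}\label{ss:large}

For $S\subset\{1,\dots,n\}$ and $A\ge1$ define the smooth nonnegative potential
\[
b_{S,A}(t)=A\kappa\delta^{-2p}\sum_{v\in S}\chi\bigl((t-t_v)/\delta\bigr).
\]

\begin{lemma}\label{l:large}
Under $\nu=\nu_{0,b_{S,A}}$, the covariance of $x$ is at most the diagonal matrix with entries $(1+A)^{-1}$ on $S$ and $1$ off $S$. Moreover,
\[
\Dkl(\nu\|\mu_0)\le c_2|S|\Bigl(A+\log\lambda+\log\frac n{|S|}\Bigr),
\]
where the right side is zero if $S$ is empty.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_{b_{S,A}}$. By \eqref{e:xbound}, $\Gamma\ge A\sum_{v\in S}h_v\otimes h_v$. The first claim follows from \eqref{e:var}.

Let $B=A\kappa\delta^{-2p}$, and list the eigenvalues $\gamma_j\ge0$ of $\Gamma$ in decreasing order. Since $b_{S,A}\le B$, we have
\[
\gamma_j\le B\sigma_j\le CA\lambda^{2p}(n/j)^\alpha .
\]
Let $P$ be the dimension of the space of polynomials on $\R^d$ of degree less than $p$. The inequality $i!\ge(i/e)^i$, with $i=P|S|$, gives
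\begin{equation}\label{e:top}
\sum_{j\le P|S|}\log(1+\gamma_j)\le C|S|\Bigl(1+\log A+\log\lambda+\log\frac n{|S|}\Bigr).
\end{equation}

For the other eigenvalues, put $U_v=t_v+(-\delta,\delta)^d$. Let $Y_v$ consist of the functions in $H^p(U_v)$ that are $L^2(U_v)$-orthogonal to these polynomials, with norm $\|\nabla^pf\|_{L^2(U_v)}$. Since $2p>d$, the embedding $Y_v\to L^2(U_v)$ is Hilbert--Schmidt. By scaling, its squared Hilbert--Schmidt norm is $C\delta^{2p}$.

The subspace $E_S=\{f\in E: f|_{U_v}\in Y_v\text{ for all }v\in S\}$ has codimension at most $P|S|$, and each restriction map $E_S\to Y_v$ is a contraction. Hence the compression of $\Gamma$ to $E_S$ has trace at most $CB\delta^{2p}|S|$. By interlacing,
\[
\sum_{j>P|S|}\gamma_j\le CA|S| .
\]
By \eqref{e:KL} we have $\Dkl(\nu\|\mu_0)\le\frac12\sum_j\log(1+\gamma_j)$, so this bound and \eqref{e:top} finish the proof.
\end{proof}

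\subsection{A Convex Penalty}

Our misfits are built from the convex nondecreasing function
\[
\psi(y)=\begin{cases}0,&y\le0,\\ y^2/2,&0\le y\le1,\\ y-\frac12,&y\ge1.\end{cases}
\]
Both $\psi$ and $\psi'$ are $1$-Lipschitz. For $\xi\sim N(0,1)$ put $\rho(r)=\E\psi(|\xi|-r)$. The following facts are verified in Appendix \ref{a:scalar}.

\begin{lemma}\label{l:scalar}
Let $r\ge1$, and let $X$ be a real Gaussian variable.
\begin{enumerate}
\item[\rm(i)] $e^{-6r^2}\le\rho(r)\le e^{-r^2/2}$, and $\rho(r+s)\le e^{-rs}\rho(r)$ for $s\ge0$.
\item[\rm(ii)] If $\E X=0$ and $\Var X\le\sigma^2\le1$, then $\E\psi(|X|-r)\le\rho(r/\sigma)$.
\item[\rm(iii)] If $\Var X\ge(1+\rho(r))^{-1}$, then $\E\psi(|X|-r)\ge\frac12\rho(r)$.
\end{enumerate}
\end{lemma}

\section{The Lower Bound}\label{s:lower}

In this section we prove Theorem \ref{t:lower}. We start from a misfit $\Phi_*$ that penalizes excursions of the $x_v$ beyond a threshold $r$. A potential must act on a fixed proportion of the $n$ bumps to avoid this penalty. The misfit $\Phi_S$ offers a trade: the threshold may be raised slightly off a small set $S$, provided that it is lowered sharply on $S$. A potential acting only on $S$ can profit from the trade. For random $S$, however, the trade is unprofitable at any given point with overwhelming probability, so queries do not detect it.

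\subsection{Construction}\label{ss:construction}

Let $k=c_3R$, where the constant $c_3\ge2$ satisfies $c_3\ge64(4c_2+1)$ and $e^{40c_3}\ge\lambda_0$. Set
\[
r=4\sqrt k,\qquad \tau_0=k^{-1/2},\qquad \rho=\rho(r),\qquad \lambda=\rho^{-5},\qquad M=8\rho^{-2}\log\lambda .
\]
By Lemma \ref{l:scalar}(i), $\log\lambda\ge40k$, while $\rho^{-1}$, $\lambda$ and $M$ are at most $e^{Ck}$. Let $n$ be the largest $d$th power for which
\begin{equation}\label{e:n}
2M\kappa\lambda^{2p}n^\alpha\le L .
\end{equation}
If $C_*$ is large enough, the hypothesis $N=e^{-C_*R}n_L\ge1$ ensures that $n$ exists and that
\begin{equation}\label{e:nlarge}
n\ge200k\rho^{-2}N .
\end{equation}

For $S\subset\{1,\dots,n\}$ put $z_v=1-2k\mathbf 1_{\{v\in S\}}$. For $x\in\R^n$ and $0\le\tau\le\tau_0$ define
\[
F_S(x,\tau)=\sum_{v=1}^n\psi\bigl(|x_v|-r-\tau z_v\bigr)+\frac{\rho n}{32}\,\tau,\qquad
\bar F_S(x)=\min_{0\le\tau\le\tau_0}F_S(x,\tau).
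\]
The function $F_*(x)=F_S(x,0)$ does not depend on $S$. The misfits are
\[
\Phi_S(u)=Mn\,\psi\Bigl(\frac{\bar F_S(x(u))}n-\frac\rho{16}\Bigr),\qquad
\Phi_*(u)=Mn\,\psi\Bigl(\frac{F_*(x(u))}n-\frac\rho{16}\Bigr).
\]
We write $\mu_S$, $Z_S$ and $J_S$ for the target, normalization constant and free energy associated with $\Phi_S$.

\begin{lemma}\label{l:class}
The misfits $\Phi_S$ and $\Phi_*$ belong to $\cF_L$, and $\log Z_S\ge-n$.
\end{lemma}

\begin{proof}
The function $G(x,\tau)=Mn\psi(F_S(x,\tau)/n-\rho/16)$ is jointly convex, because $\psi$ is convex and nondecreasing. Hence $\bar G=\min_\tau G$ is convex, and $\Phi_S=\bar G\circ x$.

All thresholds satisfy $r+\tau z_v\ge r/2>0$. It follows that $\nabla_xF_S(\cdot,\tau)$ is $1$-Lipschitz and has length at most $\sqrt n$, so $\nabla_xG(\cdot,\tau)$ is $2M$-Lipschitz. Thus $\bar G-M|x|^2$ is a minimum of concave functions, and is concave. A convex function with this property is differentiable with $2M$-Lipschitz gradient. By \eqref{e:xbound} and \eqref{e:n}, $D\Phi_S$ is $L$-Lipschitz.

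Finally, $\Phi_S$ vanishes on $\{\max_v|x_v|\le r\}$. This set is a neighborhood of $0$ with $\mu_0$-measure at least $e^{-n}$. The same argument, with $\tau=0$, applies to $\Phi_*$.
\end{proof}

\subsection{A Good Approximation Exists}

\begin{lemma}\label{l:planted}
Suppose that $|S|\le2n/k$, and let $b=b_{S,15}$. Then $0\le b\le L$ and
\[
J_S(\nu_{0,b})\le\frac{n\log\lambda}{64R}.
\]
\end{lemma}

\begin{proof}
The bound on $b$ follows from \eqref{e:n}, since $2M\ge15$. Write $\nu=\nu_{0,b}$. The bound in Lemma \ref{l:large} increases with $|S|$, and $15+\log k\le\log\lambda$. Therefore
\[
\Dkl(\nu\|\mu_0)\le4c_2\frac nk\log\lambda .
\]

To estimate the misfit, take $\tau=\tau_0$. Off $S$, the variance of $x_v$ is at most $1$ and the threshold is $r+\tau_0$. On $S$, the variance is at most $1/16$ and the threshold is at least $r/2$. By Lemma \ref{l:scalar}(ii), the corresponding terms of $F_S$ have expectation at most $\rho(r+\tau_0)$ and $\rho(2r)$ respectively. Since $r\tau_0=4$, both are at most $e^{-4}\rho$. Hence
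\[
\frac1n\E^\nu F_S(x,\tau_0)\le e^{-4}\rho+\frac\rho{32}\le\frac\rho{16}.
\]
We have $\psi(y)\le y^2/2$, and the covariance of $x$ is at most the identity. The Gaussian Poincar\'e inequality and \eqref{e:nlarge} now give
\[
\E^\nu\Phi_S\le\frac{Mn}2\Var_\nu\Bigl(\frac{F_S(x,\tau_0)}n\Bigr)\le\frac M2\le\frac nk\log\lambda .
\]
Add the two estimates and use $k\ge64(4c_2+1)R$.
\end{proof}

\subsection{It Cannot Be Found}

From now on $S$ is random, and contains each index independently with probability $1/k$.

\begin{lemma}\label{l:hide}
Fix $x\in\R^n$. With probability at least $1-e^{-3N}$, the functions $\bar F_S$ and $F_*$ agree on a neighborhood of $x$. Moreover $F_*\ge\bar F_S$, and
\[
\E_S\bigl[F_*(x)-\bar F_S(x)\bigr]\le\tfrac r2\,e^{-3N}.
\]
\end{lemma}

\begin{proof}
Put $y_v=\psi'(|x_v|-r)\in[0,1]$ and
\[
Y=-\partial_\tau F_S(x,0)=\sum_vz_vy_v-\frac{\rho n}{32}.
\]
Convexity in $\tau$ gives $0\le F_*(x)-\bar F_S(x)\le\tau_0Y_+$. Since $Y$ is continuous in $x$, the two functions agree near $x$ whenever $Y<0$.

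On $[0,1]$ we have $1-e^{-y}\ge y/2$, and so
\[
\E_S\,e^{z_vy_v/(2k)}=e^{y_v/(2k)}\Bigl(1-\frac{1-e^{-y_v}}k\Bigr)\le1 .
\]
By independence and \eqref{e:nlarge}, $\E_Se^{Y/(2k)}\le e^{-\rho n/(64k)}\le e^{-3N}$. Therefore $\bbP(Y\ge0)\le e^{-3N}$ and $\E_SY_+\le2ke^{-3N}$. Finally, $2k\tau_0=r/2$.
\end{proof}

\begin{lemma}\label{l:blind}
Fix $\nu\in\cS$. With probability at least $1-e^{-3N}$,
\[
\Dkl(\nu\|\mu_S)\ge\tfrac1{32}\,n\log\lambda .
\]
\end{lemma}

\begin{proof}
Since $\log Z_S\ge-n$ and $\log\lambda\ge80$, it suffices to show that $J_S(\nu)\ge\frac1{16}n\log\lambda$. If $|T(\nu)|\ge n/2$, this follows from Lemma \ref{l:small}(ii).

Otherwise, Lemma \ref{l:small}(i) shows that at least $n/2$ of the $x_v$ have variance at least $(1+\rho)^{-1}$. By Lemma \ref{l:scalar}(iii), $\E^\nu F_*\ge n\rho/4$. Lemma \ref{l:hide}, Fubini's theorem and Markov's inequality show that, with probability at least $1-e^{-3N}$,
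\[
\E^\nu(F_*-\bar F_S)\le r/2\le n\rho/16 .
\]
The last inequality holds by \eqref{e:nlarge}. On this event, Jensen's inequality gives
\[
\E^\nu\Phi_S\ge Mn\,\psi(\rho/8)=\tfrac1{16}\,n\log\lambda. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Fix the random seed of the algorithm and run it on $\Phi_*$. This determines at most $e^N$ query points and an output $\hat\nu$, none of which depend on $S$. Consider the following three events.
\begin{enumerate}
\item The misfits $\Phi_S$ and $\Phi_*$ agree near every query point. By Lemma \ref{l:hide}, this fails with probability at most $e^{-2N}$.
\item The conclusion of Lemma \ref{l:blind} holds for $\hat\nu$. This fails with probability at most $e^{-3N}$.
\item $|S|\le2n/k$. By Chernoff's bound, this fails with probability at most $e^{-n/(3k)}\le e^{-3N}$.
\end{enumerate}
Since $N\ge1$, all three occur with probability at least $1-e^{-N}$. When they do, the run on $\Phi_S$ is identical to the run on $\Phi_*$. With $b$ as in Lemma \ref{l:planted}, its output satisfies
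\[
\Dkl(\hat\nu\|\mu_S)\ge R\,J_S(\nu_{0,b})+\tfrac1{64}n\log\lambda\ge R\,J_S(\nu_{0,b})+N .
\]
By Fubini's theorem there is a fixed $S$ for which the three events occur with probability at least $1-e^{-N}$ over the seed. Take $\Phi=\Phi_S$.
\end{proof}

\section{Upper Bounds}\label{s:upper}

Subsection \ref{ss:net} proves Theorem \ref{t:upper}(a) by querying every point of a net. Subsection \ref{ss:round} proves Theorem \ref{t:upper}(b) by solving a convex relaxation and rounding its solution to a potential.

\subsection{Exponentially Many Queries}\label{ss:net}

Since $\Phi\le\frac L2\|\cdot\|^2$, formula \eqref{e:KL} gives
\[
J(\nu_{0,L})\le D_0:=\tfrac12\sum_j\log(1+L\sigma_j)\le Cn_L .
\]
By \eqref{e:J}, both $\Dkl(\nu_{0,L}\|\mu)$ and $-\log Z$ are at most $D_0$. This proves the first assertion of (a). It also shows that the infimum defining $D^*$ may be restricted to measures with $\Dkl(\nu\|\mu_0)\le2D_0\le CN$. Fix such a $\nu$.

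Let $u_j$ be the coordinates of $u$ in the orthonormal eigenbasis $(e_j)$ of $C_0$, and put
\[
W(u)=\sum_j\min(j,N)^\alpha u_j^2 .
\]
The numbers $\min(j,N)^\alpha\sigma_j$ are bounded by $C$ and have sum at most $CN$. Hence $\log\E^{\mu_0}e^{cW}\le CN$ for a small constant $c$. The entropy inequality $c\,\E^\nu W\le\Dkl(\nu\|\mu_0)+\log\E^{\mu_0}e^{cW}$ gives $\E^\nu W\le CN$. Since $\nu$ is Gaussian, $\E^\nu W^2\le3(\E^\nu W)^2\le CN^2$.

Let $\cN_0$ consist of the points $N^{-\alpha/2}\sum_{j\le N}a_je_j$, where the $a_j$ are integers with $\sum_jj^\alpha a_j^2\le N^{\alpha+1}$. Then
\[
|\cN_0|\le e^N\prod_{j\le N}\sum_{a\in\mathbb Z}e^{-(j/N)^\alpha a^2}\le e^N\prod_{j\le N}3(N/j)^{\alpha/2}\le e^{CN}.
\]
If $W(u)\le N$, rounding coordinates toward zero shows that $\dist(u,\cN_0)^2\le2N^{1-\alpha}$. Let $\cN$ be the union of the dilates $i\cN_0$ over the integers $1\le i\le N^{\alpha/2}+1$. Its cardinality is again at most $e^{CN}$.

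If $W(u)\le N^{1+\alpha}$, take the least $i\ge1$ with $W(u)\le i^2N$. This gives $\dist(u,\cN)^2\le4N^{1-\alpha}(1+W(u)/N)$. Otherwise, since $0\in\cN$, we have $\dist(u,\cN)^2\le W(u)\le N^{-1-\alpha}W(u)^2$. Therefore
\begin{equation}\label{e:quant}
\E^\nu\dist(u,\cN)^2\le CN^{1-\alpha}.
\end{equation}

The algorithm queries all of $\cN$ and forms
\[
\bar\Phi(u)=\min_{y\in\cN}\Bigl\{\Phi(y)+\la D\Phi(y),u-y\ra+\tfrac L2\|u-y\|^2\Bigr\}.
\]
Smoothness and convexity give $\Phi\le\bar\Phi\le\Phi+\frac L2\dist(\cdot,\cN)^2$. The algorithm returns a $\hat\nu\in\cS$ that minimizes the free energy of $\bar\Phi$ to within $LN^{1-\alpha}$. By \eqref{e:quant}, $J(\hat\nu)\le J(\nu)+CLN^{1-\alpha}$. Adding $\log Z$ and taking the infimum over $\nu$ proves (a). \qed

\subsection{Polynomially Many Queries}\label{ss:round}

Let $d=p=1$. For each dyadic interval $I\subset[0,1]$, let $g_I(t)=|I|^{-1/2}\dist(t,\R\setminus I)$. These Schauder functions form an orthonormal basis of $E$, and $\|g_I\|^2=|I|^2/12$. Put $q=\lceil\log_2L\rceil$, and let $V$ be the set of dyadic intervals of levels $0,\dots,q-1$. Thus $|V|<2L$.

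Let $\xi_I$ be independent standard normal variables. For $m\in E$ and $\omega\in[0,1]^V$, define the convex function
\[
\cR(m,\omega)=\tfrac12\|m\|_E^2+\sum_{I\in V}(1-\omega_I)+\E\,\Phi\Bigl(m+\sum_{I\in V}\omega_I\xi_Ig_I\Bigr).
\]
We will use that, by Jensen's inequality, decreasing the covariance of a Gaussian with fixed mean cannot increase the expectation of $\Phi$.

\begin{lemma}\label{l:relax}
$\inf\cR\le23q^2\bigl(1+J_+^*(\Phi)\bigr)$.
\end{lemma}

\begin{proof}
Let $\nu=\nu_{m,b}\in\cS_+$. Put $\beta_I=b(g_I^2)$ and $\omega_I=(1+q\beta_I)^{-1/2}$. For $f=\sum_Vf_Ig_I$, at most $q$ terms are nonzero at any point, so $f^2\le q\sum_V f_I^2g_I^2$. Since $b\ge0$, it follows that $K(f,f)\le\sum_Vf_I^2/\omega_I^2$. Restricting the supremum in \eqref{e:var} to such $f$, we see that the covariance of $\nu$ dominates that of $\sum_V\omega_I\xi_Ig_I$. Hence
\begin{equation}\label{e:relax}
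\cR(m,\omega)\le J(\nu)+q\sum_{I\in V}\min(1,\beta_I).
\end{equation}

Consider one level, whose intervals have length $\ell$. Going from left to right, group the intervals into blocks, closing a block as soon as its sum of $\min(1,\beta_I)$ reaches $1$. Each closed block has sum less than $2$, and the remaining intervals have sum less than $1$.

For a closed block with union $U$, let $f_U=\ell^{-1/2}\min\{\dist(\cdot,\R\setminus U),\ell/2\}$. Then $\|f_U\|_E=1$, and $f_U^2$ dominates the sum of the $g_I^2$ over the block. Thus $b(f_U^2)\ge1$. Distinct $f_U$ are orthogonal in $E$ and have product zero. So the number of closed blocks is at most the number of eigenvalues $\gamma_j\ge1$ of $\Gamma_b$.

Each such eigenvalue contributes at least $\frac12(\log2-\frac12)>\frac1{11}$ to \eqref{e:KL}. Each of the $q$ levels therefore contributes at most $1+22J(\nu)$ to the sum in \eqref{e:relax}.
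\end{proof}

Given $(m,\omega)$, set $r^2=2\log(2L^2)$. Form a random set $\Pi\subset V$ by including each $I$ independently with probability
\[
\pi_I=\min\{1,\,9r^2(1-\omega_I)\}.
\]
For each $I\in\Pi$, place Dirac masses of weight $6\cdot2^qL$ at the endpoints and the midpoint of $I$. Let $b_\Pi$ be the sum of these masses.

\begin{lemma}\label{l:round}
$\E_\Pi J(\nu_{m,b_\Pi})\le C(\log L)^2\,\cR(m,\omega)+2$.
\end{lemma}

\begin{proof}
We first treat one coordinate. Let $\varphi$ be the standard normal density, and let $\Psi(s)=\E(\xi-s)_+$. For $0\le s\le r$,
\[
\frac{\Psi(s)}{\varphi(s)}=\int_0^\infty ye^{-sy-y^2/2}\,dy\ge e^{-3/2}\int_0^{1/r}y\,dy\ge\frac1{9r^2}.
\]
The function $\omega\mapsto\E(\omega\xi-s)_+$ is nonnegative and convex, with derivative $\varphi(s)$ at $\omega=1$. It follows that
\[
\E(\omega_I\xi-s)_+\ge(1-\pi_I)\Psi(s),\qquad 0\le s\le r .
\]
Now let $f:\R\to\R$ be convex with $L$-Lipschitz derivative. Taylor's formula gives
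\[
\E f(\omega\xi)-f(0)=\int_\R f''(s)\,\E(\omega\xi-|s|)_+\,ds .
\]
Use this at $\omega=1$ and at $\omega=\omega_I$. Since $2\int_r^\infty\Psi=\E(\xi-r)_+^2\le e^{-r^2/2}$, we obtain
\[
(1-\pi_I)\,\E f(\xi)+\pi_If(0)\le\E f(\omega_I\xi)+Le^{-r^2/2}.
\]
Apply this inequality to each coordinate in turn, conditionally on the others. As $|V|Le^{-r^2/2}\le1$, the result is
\begin{equation}\label{e:round}
\E\,\Phi\Bigl(m+\sum_{I\in V\setminus\Pi}\xi_Ig_I\Bigr)\le\E\,\Phi\Bigl(m+\sum_{I\in V}\omega_I\xi_Ig_I\Bigr)+1,
\end{equation}
where the left side is also averaged over $\Pi$.

If $I$ has endpoints $t_\pm$ and midpoint $t_0$, then
\[
\la f,g_I\ra_E=|I|^{-1/2}\bigl(2f(t_0)-f(t_-)-f(t_+)\bigr).
\]
By Cauchy--Schwarz, $\Gamma_{b_\Pi}\ge L\sum_{I\in\Pi}g_I\otimes g_I$. So the covariance of $\nu_{m,b_\Pi}$ is at most that of $\sum_{V\setminus\Pi}\xi_Ig_I+\zeta$, where
\[
\zeta=L^{-1/2}\sum_{I\in\Pi}\xi_Ig_I+\sum_{I\notin V}\xi_Ig_I,\qquad \E\|\zeta\|^2\le\frac{L^{-1}+2^{-q}}6 .
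\]
Given $\Pi$, the variable $\zeta$ is centered and independent of the first sum. Adding it raises the expectation of $\Phi$ by at most $\frac L2\E\|\zeta\|^2\le1$.

Finally, $\Gamma_{b_\Pi}$ has rank at most $3|\Pi|$ and norm at most $CL^3$. By \eqref{e:KL},
\[
\Dkl(\nu_{m,b_\Pi}\|\mu_0)\le\tfrac12\|m\|_E^2+C|\Pi|\log L .
\]
Combine these bounds with \eqref{e:round} and $\E|\Pi|\le9r^2\sum_V(1-\omega_I)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}(b)]
Since $\cR(0,\mathbf 1)\le L/12$, we may minimize $\cR$ over $\|m\|_E^2\le L$. One query at $U=m+\sum_V\omega_I\xi_Ig_I$ gives the unbiased gradient estimate
\[
\Bigl(m+C_0D\Phi(U),\ \bigl(\xi_I\la D\Phi(U),g_I\ra-1\bigr)_{I\in V}\Bigr)\in E\times\R^V .
\]
Its second moment is at most $L^C$, because $\|D\Phi(U)\|\le L\|U\|$.

For a convex function on a closed convex set of diameter $\Theta$, with gradient estimates of second moment at most $G^2$, averaged projected stochastic gradient descent has expected error at most $\Theta G/\sqrt i$ after $i$ steps \cite{NJLS}. The proof of this bound applies in any Hilbert space. Thus $L^C$ queries produce $(m,\omega)$ with $\E\cR(m,\omega)\le\inf\cR+1$. Return $\nu_{m,b_\Pi}$, and apply Lemmas \ref{l:relax} and \ref{l:round}.
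\end{proof}

\section{Explicit Misfits}\label{s:np}

We now prove Theorem \ref{t:np}. An instance consists of positive integers $n,k,\lambda,M,r$, written in unary, and a nonempty list $\mathcal E$ of $k$-element subsets of $\{1,\dots,n\}$. Here $n$ is a $d$th power and $\lambda\ge4$. With $x_v$ as in subsection \ref{ss:setting}, the misfit is
\begin{equation}\label{e:explicit}
\Phi(u)=M\sum_{e\in\mathcal E}\psi\bigl(|y_e(u)|-r\bigr),\qquad y_e=k^{-1/2}\sum_{v\in e}x_v .
\end{equation}
By \eqref{e:xbound}, it lies in $\cF_L$ whenever $L\ge M|\mathcal E|\kappa\lambda^{2p}n^\alpha$.

A \emph{cover} of $\mathcal E$ is a set meeting every $e\in\mathcal E$. Let $s$ be the least size of a cover. Dinur, Guruswami, Khot and Regev \cite{DGKR} proved that, for fixed $k\ge3$ and $\varepsilon>0$, it is NP-hard to approximate $s$ within a factor $k-1-\varepsilon$.

\begin{proof}[Proof of Theorem \ref{t:np}]
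Fix $k$, and let $\mathcal E$ be given. After adding isolated vertices, we may assume that $n$ is a large $d$th power. Choose an integer $r$ with $r^2$ between $4k(k+1)\log n$ and twice this number, and put $\rho=\rho(r)$. Then choose integers
\[
\lambda\in[\rho^{-5},2\rho^{-5}],\qquad M\in[n\rho^{-1}\log\lambda,\ 2n\rho^{-1}\log\lambda].
\]
By Lemma \ref{l:scalar}(i), these are of size $n^{O(k^2)}$, and $\lambda\ge n$. They can be found in polynomial time. We claim that
\begin{equation}\label{e:sandwich}
\tfrac1{16}\,s\log\lambda\le D^*(\Phi)\le(3c_2+2)\,s\log\lambda .
\end{equation}
The constants here do not depend on $k$, so the theorem follows by choosing $k$ large in terms of $R$.

For the upper bound, let $S$ be a least cover and take $\nu=\nu_{0,b_{S,1}}$. By Lemma \ref{l:large}, $\Dkl(\nu\|\mu_0)\le3c_2s\log\lambda$, and each $y_e$ has variance at most $1-1/(2k)$. Since $(1-1/(2k))^{-1/2}\ge1+1/(4k)$, Lemma \ref{l:scalar} gives
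\[
\E^\nu\Phi\le Mn^k\,e^{-r^2/(4k)}\rho\le2\log\lambda .
\]

For the lower bound, let $\nu\in\cS$. If $T(\nu)$ is a cover, then $J(\nu)\ge\frac18s\log\lambda$ by Lemma \ref{l:small}(ii). If it misses some $e$, then $\Var_\nu y_e\ge(1+\rho)^{-1}$ by Lemma \ref{l:small}(i). In that case Lemma \ref{l:scalar}(iii) gives $J(\nu)\ge M\rho/2\ge\frac12s\log\lambda$. Finally,
\[
Z\ge\mu_0\bigl(\max_e|y_e|\le r\bigr)\ge1-n^ke^{-r^2/2}\ge e^{-1}.
\]
Hence $D^*(\Phi)\ge\frac18s\log\lambda-1$, which implies \eqref{e:sandwich} for large $n$.
\end{proof}

\section{Conclusions}\label{s:conc}

Describing a covariance by a Schr\"odinger potential saves storage, but it can turn a convex problem into one that needs exponentially many evaluations of the misfit. Convexity and smoothness of $\Phi$ therefore cannot support a global convergence theorem with polynomial rates, for the method of \cite{PSSW} or for any replacement that returns a potential.

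Our hard misfits are nonlocal, as misfits in inverse problems generally are. The theorems give no lower bound for local misfits $\int V(u(t))\,dt$, such as that of the conditioned diffusion in \cite{PSSW}, and locality is a natural hypothesis for a positive theory.

Two quantitative questions remain. The first is the correct power of $\log L$, between $1$ and $4$, in Theorem \ref{t:upper}(b). The second is whether a polylogarithmic factor is attainable beyond the setting of that theorem: for signed potentials, for other reference measures, or for the divergence in place of the free energy.

\appendix

\section{Analysis of the Example}\label{a:one}

\begin{proof}[Proof of Proposition \ref{p:one}]
Here $n=1$, $\lambda=w^3$ and $\log Z=-\frac12\log(1+w)$. Lemma \ref{l:large}, with $S=\{1\}$ and $A=\sqrt w$, gives
\[
D^*(\Phi)\le c_2(\sqrt w+3\log w)+\frac w{2(1+\sqrt w)}\le C\sqrt w .
\]

Now suppose that $\nu\in\cS$ and $\Dkl(\nu\|\mu_0)\le1$. By \eqref{e:KL}, $I+\Gamma_b\le e^3I$, so \eqref{e:ray} gives $|\beta_1|\le c_1e^3w^{-3/2}$. By \eqref{e:varlow}, $\E^\nu x_1^2\ge1-\beta_1$. For large $w$ it follows that
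\begin{equation}\label{e:barrier}
J(\nu)\ge\Dkl(\nu\|\mu_0)+\tfrac w2-\tfrac12 .
\end{equation}
Along the path, $J\le J(\mu_0)=w/2$. By \eqref{e:barrier}, the continuous function $\Dkl(\nu\|\mu_0)$ cannot reach the value $1$. So \eqref{e:barrier} holds on the whole path, and there
\[
\Dkl(\nu\|\mu)\ge\tfrac w2-\tfrac12-\tfrac12\log(1+w)\ge\tfrac w3. \qedhere
\]
\end{proof}

\section{Scalar Estimates}\label{a:scalar}

\begin{proof}[Proof of Lemma \ref{l:scalar}]
With $\varphi$ the standard normal density,
\[
\rho(r)=2\int_0^\infty\psi(y)\varphi(y+r)\,dy .
\]
Restricting the integral to $1\le y\le2$ gives $\rho(r)\ge\varphi(r+2)\ge e^{-6r^2}$. For $y\ge0$ we have $\varphi(y+r)\le e^{-r^2/2}\varphi(y)$ and $\varphi(y+r+s)\le e^{-rs}\varphi(y+r)$. Together with $\rho(0)\le1$, these give the rest of (i).

The function $\psi(|\cdot|-r)$ is even and convex. Its expectation under a Gaussian is therefore nondecreasing in the variance and, for fixed variance, smallest at mean zero. Part (ii) follows because $\psi(\sigma y)\le\psi(y)$ for $0<\sigma\le1$. In (iii), the standard deviation is at least $\sigma:=1-\rho(r)/2$. Since $\psi$ is $1$-Lipschitz,
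\[
\E\psi(|X|-r)\ge\E\psi(\sigma|\xi|-r)\ge\rho(r)-(1-\sigma)\E|\xi|\ge\tfrac12\rho(r). \qedhere
\]
\end{proof}

\end{document}
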